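# When Are the Explanations of Orthogonal Inductive Matrix Completion Unique?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal inductive matrix completion (OMIC) explains its predictions by splitting them into biases, side-information effects and a residual, each with its own nuclear-norm penalty. Every matrix has one such splitting, but the training problem can have many minimizers. We ask when all minimizers give the same explanation, and find that the answer depends on the arithmetic of the hyperparameters. Over all data sets, the possible differences between the component nuclear norms of two minimizers form exactly the span of the gradients of the homogeneous rational polynomials that vanish at the hyperparameters. In particular, the biases of the model BOMIC are unique for every data set if and only if the three ratios of its four penalties are algebraically independent. For a matrix of community affinities, no choice of penalties determines anything beyond its nuclear norm. The negative results hold even when almost every entry is observed.

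## I. Introduction and related work

A recommender system is often asked for reasons as well as predictions. A high predicted rating may reflect (1) a generous user, (2) a good movie, (3) an affinity between the user's community and the movie's genre, or (4) an individual match. OMIC, introduced by Ledent, Alves and Kloft [1], is designed to separate these effects. Its predictors are

$$Z=\sum_{k=1}^K\sum_{l=1}^L X^{(k)}M^{(k,l)}(Y^{(l)})^\top, \tag{1}$$

where the auxiliary matrices $(X^{(1)},\dots,X^{(K)})$ and $(Y^{(1)},\dots,Y^{(L)})$ form orthogonal matrices. Given ratings $R$ on a set $\Omega$ and penalties $\Lambda=(\lambda_{k,l})$, it minimizes

$$\frac12\|P_\Omega(R-Z)\|_{\mathrm{Fr}}^2+\sum_{k,l}\lambda_{k,l}\|M^{(k,l)}\|_* . \tag{2}$$

Here $P_\Omega$ sets the entries outside $\Omega$ to zero. The case $K=L=1$ is SoftImpute [2].

By orthogonality, each $Z$ has exactly one representation (1), and in [1] the size of a term is read as its relevance. An appendix of [1] also observes that (2) can have several minimizers. This leaves open whether different minimizers explain the data in the same way.

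They need not. Consider two users and two movies, with $X^{(1)}=Y^{(1)}=(1,1)^\top/\sqrt2$ and $X^{(2)}=Y^{(2)}=(1,-1)^\top/\sqrt2$. Take

$$(\lambda_{1,1},\lambda_{1,2},\lambda_{2,1},\lambda_{2,2})=\left(\tfrac12,\tfrac12,\tfrac12,\tfrac32\right),\qquad R=\begin{pmatrix}?&5\\5&1\end{pmatrix},\qquad Z_z=\begin{pmatrix}z&4\\4&2\end{pmatrix}.$$

The four components of $Z_z$ are $\frac12(z+10,\,z-2,\,z-2,\,z-6)$, and Lemma A.1 below shows that $Z_z$ is a minimizer for every $z\in[2,6]$. At $z=2$ there are no user or movie biases. At $z=6$ the biases explain everything.

These penalties satisfy $\lambda_{1,1}+\lambda_{1,2}+\lambda_{2,1}-\lambda_{2,2}=0$, and the component norms move along the gradient $(1,1,1,-1)$ of this relation. We show that such relations are the only way in which the nuclear norms can be ambiguous. We also show that every relation, of any degree, is realized by some data set.

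Our results are the following.

1. We prove that polynomial relations among the penalties govern how far the component nuclear norms of two minimizers can differ (Theorem III.1).
2. We prove the exact converse. It also identifies all pairs of side-information components that two minimizers can have (Theorem III.2).
3. We deduce a necessary and sufficient condition for each bias term to be unique on every data set (Corollary III.3).
4. We show that the nuclear norm is the only statistic of a community affinity matrix that can be unique on every data set (Corollary III.4). The Frobenius norm, used as a relevance score in [1], never is.

### A. Related work

For the lasso, uniqueness for all responses holds when the design is in general position [3]. Schneider and Tardivel [4] characterize uniqueness for all responses for any norm whose unit ball is a polytope. The penalty in (2) is not polyhedral, and entry sampling is not a generic design.

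Hoheisel and Paquette [5] describe the segments in the nuclear-norm sphere and characterize uniqueness of a given minimizer. The additivity condition (3) below reflects that known geometry. Lock, Park and Hoadley [6] give sufficient conditions for uniqueness of a decomposition under several nuclear-norm penalties. Both criteria are tested on a solution, whereas ours involves only the hyperparameters. The recent four-component model of Agarwal, Choi and Yuan [7] targets the sum of the components without identifying them separately.

For one fixed data set, the component nuclear norms are unique for almost every $\Lambda$, because the optimal value is concave in $\Lambda$. That standard argument gives a data-dependent exceptional set and does not identify it.

Our converse draws on several older ideas.

- Encoding arithmetic by incidences is due to von Staudt and underlies Mnëv's universality theorem [8]. Lemma B.1 is an infinitesimal version of this encoding, in the spirit of Uhlhorn's theorem on maps that preserve orthogonality [9].
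- Hall and Severini [10] use zero patterns of orthogonal matrices to force irrational entries.
- Curtis and Shader [11] study first-order deformations of orthogonal matrices with a given pattern.
- Derivations of $\mathbb R$ appear as obstructions in the theory of scissors congruence [12].

## II. Description of the models

We write $\|\cdot\|$ for the spectral or Euclidean norm and $\bar{\mathbf 1}_r=\mathbf 1_r/\sqrt r$. Put $P_k=X^{(k)}(X^{(k)})^\top$ and $Q_l=Y^{(l)}(Y^{(l)})^\top$. The *blocks* of a matrix $Z$ are $Z^{k,l}=P_kZQ_l$, and its *profile* is

$$\nu(Z)=\big(\|Z^{k,l}\|_*\big)_{k,l}=\big(\|M^{(k,l)}\|_*\big)_{k,l}\in\mathbb R^{K\times L}.$$

### A. Models and instances

We fix the kind of side information and let the numbers of users and items vary. Let $K,L\ge2$. A *model* consists of matrices $X_0^{(k)}\in\mathbb R^{m_0\times a_k}$ for $k<K$ and $Y_0^{(l)}\in\mathbb R^{n_0\times b_l}$ for $l<L$. Their entries are algebraic numbers, and on each side all columns together are orthonormal.

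At *scale* $(r,r')$, the auxiliary matrices are

$$X^{(k)}=X_0^{(k)}\otimes\bar{\mathbf 1}_r\quad(k<K),\qquad Y^{(l)}=Y_0^{(l)}\otimes\bar{\mathbf 1}_{r'}\quad(l<L),$$

and $X^{(K)},Y^{(L)}$ complete the two bases. An *instance* is a scale together with a set $\Omega$ and real ratings on $\Omega$. A quantity computed from $Z$ is *determined* if, in every instance, it takes the same value at all minimizers of (2).

We call $(k,l)$ an *inductive* block if $k<K$ and $l<L$, the *residual* block if $(k,l)=(K,L)$, and a *cross* block otherwise. All penalties are nonnegative, and those of the cross and residual blocks are positive.

### B. Examples: BOMIC, OMIC+ and BOMIC+

The three models of [1] have this form.

- In **BOMIC**, $K=L=2$ and $m_0=n_0=1$. The blocks $(1,1)$, $(2,1)$ and $(1,2)$ are the global, user and item biases.
- In **OMIC+**, $K=L=2$ and the columns of $X_0^{(1)},Y_0^{(1)}$ are normalized community indicators. The matrix $M^{(1,1)}$ holds the affinities between communities.
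- In **BOMIC+**, $K=L=3$. The first auxiliary matrix on each side is constant, and the second spans the centered community indicators. The affinities are $M^{(2,2)}$.

## III. Uniqueness guarantees

### A. The general characterization

For a subfield $\mathbb F\subset\mathbb R$, define

$$\mathcal N_{\mathbb F}(\Lambda)=\operatorname{span}_{\mathbb R}\{\nabla f(\Lambda): f\text{ is a homogeneous polynomial over }\mathbb F,\ f(\Lambda)=0\},$$

and write $\mathcal N=\mathcal N_{\mathbb Q}$. The following two theorems are proved in the Appendix.

**Theorem III.1.** *Consider (2) with arbitrary auxiliary matrices, and let the entries of all $P_k,Q_l$ be algebraic over $\mathbb F$. For every $\Omega$ and $R$, any two minimizers $Z,Z'$ satisfy*

$$\nu(Z')-\nu(Z)\in\mathcal N_{\mathbb F}(\Lambda).$$

*In each block with $\lambda_{k,l}>0$, their components $M,M'$ also satisfy*

$$\|M+M'\|_*=\|M\|_*+\|M'\|_*. \tag{3}$$

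For the models of Section II we may take $\mathbb F=\mathbb Q$. There are then no further restrictions.

**Theorem III.2.** *Fix a model, penalties $\Lambda$, a vector $\tau\in\mathcal N(\Lambda)$ and $\varepsilon>0$. For each inductive block choose $M_{k,l},M'_{k,l}\in\mathbb R^{a_k\times b_l}$ with*

$$\|M'_{k,l}\|_*-\|M_{k,l}\|_*=\tau_{k,l},$$

*satisfying (3) if $\lambda_{k,l}>0$. Then some instance has two minimizers $Z,Z'$ with these inductive components and with $\nu(Z')-\nu(Z)=\tau$. The instance can be chosen with at most an $\varepsilon$ fraction of its entries unobserved.*

Admissible matrices exist for every $\tau$: take nonnegative multiples of one rank-one matrix. Hence **the set of profile differences between minimizers, over all instances, is exactly $\mathcal N(\Lambda)$.**

**Remark.** For any auxiliary matrices, $\mathbb F$ can be taken countable. So $\mathcal N_{\mathbb F}(\Lambda)=\{0\}$ for almost every $\Lambda$, and the profile is then unique for all $\Omega$ and $R$ simultaneously. The proof of Theorem III.1 also applies to non-orthogonal sums of terms $XMY^\top$, such as the model of [13]. One uses $X^\top WY$ in place of $W^{k,l}$, with the entries of $X,Y$ algebraic over $\mathbb F$.

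### B. User and item biases

For $(k,l)\ne(K,L)$, let $\rho_{k,l}=\lambda_{k,l}/\lambda_{K,L}$.

**Corollary III.3.** *Fix a model and a non-residual block $(k,l)$. The norm $\|M^{(k,l)}\|_*$ is determined if and only if $\rho_{k,l}$ is transcendental over the field generated by the other ratios. If $a_k=1$ or $b_l=1$, the same condition characterizes when $M^{(k,l)}$ itself is determined.*

*In particular, all biases of BOMIC are determined if and only if $\rho_{1,1},\rho_{1,2},\rho_{2,1}$ are algebraically independent over $\mathbb Q$.*

*Proof.* By the two theorems, the norm fails to be determined exactly when some $\tau\in\mathcal N(\Lambda)$ has $\tau_{k,l}\ne0$. After dehomogenizing, this means that some rational polynomial vanishes at $\rho$ and has nonzero partial derivative there in the variable $(k,l)$. Since minimal polynomials have simple roots, this holds exactly when $\rho_{k,l}$ is algebraic over the other ratios.

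For vectors the nuclear norm is Euclidean, so (3) and equality of norms give $M=M'$. ∎

For example, $\Lambda=(e,e^{\sqrt2},e^{\sqrt3},1)$ determines the biases of BOMIC at every matrix size, by the Lindemann–Weierstrass theorem.

For rational penalties, $\mathcal N(\Lambda)$ is the whole hyperplane $\Lambda^\perp$. Every change of profile that preserves the total penalty then occurs in some instance.

The corollary also covers two tuning shortcuts suggested in [1]. Tying $\lambda_{1,2}=\lambda_{2,1}$ leaves both the user and item biases undetermined. Setting $\lambda_{1,1}=0$ leaves the global bias undetermined.

**Remark.** These statements range over all sizes. At one fixed size, the set of $\Lambda$ admitting an ambiguous profile is semialgebraic and has measure zero. It therefore lies in a hypersurface, which suitable rational penalties avoid.

### C. Community affinities

**Corollary III.4.** *Let $(k,l)$ be an inductive block with $d=\min(a_k,b_l)\ge2$. For every $\Lambda$, each determined function of $M^{(k,l)}$ is a function of $\|M^{(k,l)}\|_*$. Moreover, in some instance the Frobenius norms of this component at two minimizers differ by a factor $\sqrt d$.*

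*Proof.* Call $M,M'$ *linked* if they have equal nuclear norms and satisfy (3). By Theorem III.2 with $\tau=0$, a determined function agrees on linked matrices.

A matrix of nuclear norm $c$ is linked to $c\,uv^\top$, where $(u,v)$ is a leading singular pair. For unit vectors, $c\,uv^\top$ and $c\,u'v'^\top$ are linked whenever $\langle u,u'\rangle=\langle v,v'\rangle$, because a partial isometry then sends $v,v'$ to $u,u'$.

Given arbitrary $u,u',v,v'$, choose one plane containing $u,u'$ and another containing $v,v'$, and use polar angles $(\alpha,\beta)$ in them. The moves $(\alpha,\beta)\mapsto(\alpha+\gamma,\beta\pm\gamma)$ are links, and two such moves join any two pairs. So any two matrices of equal nuclear norm are joined by a chain of links.

For the last claim, use the linked matrices $e_1e_1^\top$ and $d^{-1}\sum_{i\le d}e_ie_i^\top$. ∎

## IV. Conclusion

Orthogonality gives each predictor a unique decomposition. Whether training gives a unique explanation depends on the algebraic relations among the penalties. Without such relations, all biases and all component nuclear norms are unique, so the nuclear norm is a well-defined relevance score.

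Our results concern exact uniqueness in the worst case. The instances in Theorem III.2 are large and have specially chosen ratings. We do not bound their size, and we leave open the corresponding classification for almost all ratings.

## Appendix A. Proof of Theorem III.1

We say that $W$ *certifies* $H$ at level $\lambda$ if $\|W\|\le\lambda$ and $\langle W,H\rangle=\lambda\|H\|_*$. A *tight pair* of $W$ at level $\lambda$ consists of unit vectors $u,v$ with $Wv=\lambda u$ and $W^\top u=\lambda v$.

If $\lambda>0$ and $\|W\|\le\lambda$, then $W$ certifies exactly the nonnegative combinations of the matrices $uv^\top$ with $(u,v)$ tight. One direction follows from the singular value decomposition of $H$, and the other from the triangle inequality.

**Lemma A.1.** *A matrix $Z$ minimizes (2) if and only if, for $W=P_\Omega(R-Z)$, each $W^{k,l}$ certifies $Z^{k,l}$ at level $\lambda_{k,l}$. All minimizers agree on $\Omega$ and hence have the same $W$.*

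*Proof.* The first statement is the subgradient optimality condition in each $M^{(k,l)}$. The second holds because the loss is strictly convex in $P_\Omega Z$. ∎

A *derivation* is an additive map $\partial:\mathbb R\to\mathbb R$ with $\partial(xy)=x\,\partial y+y\,\partial x$. We apply derivations entrywise to vectors and matrices. They form a real vector space and preserve zero entries. A derivation that vanishes on $\mathbb F$ vanishes on all numbers algebraic over $\mathbb F$, and every derivation vanishes on $\mathbb Q$.

We use the standard extension theorem [14, Ch. II, §17]. Given $\rho,\dot\rho\in\mathbb R^d$, there is a derivation vanishing on $\mathbb F$ with $\partial\rho=\dot\rho$ if and only if $\langle\nabla g(\rho),\dot\rho\rangle=0$ for every polynomial $g$ over $\mathbb F$ with $g(\rho)=0$.

**Lemma A.2.** $\mathcal N_{\mathbb F}(\Lambda)^\perp=\{\partial\Lambda+\mu\Lambda:\ \partial|_{\mathbb F}=0,\ \mu\in\mathbb R\}$.

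*Proof.* The chain rule and Euler's identity give the inclusion $\supset$.

Conversely, let $\dot\Lambda\perp\mathcal N_{\mathbb F}(\Lambda)$. After subtracting a multiple of $\Lambda$, we may assume $\dot\lambda_{K,L}=0$. Every relation among the ratios $\rho_{k,l}$ homogenizes to a relation among the penalties. The extension theorem therefore gives $\partial$ with $\partial\rho_{k,l}=\dot\lambda_{k,l}/\lambda_{K,L}$. Then $\partial\Lambda=\dot\Lambda+(\partial\lambda_{K,L}/\lambda_{K,L})\Lambda$. ∎

**Lemma A.3.** *If $W$ certifies $H$ at level $\lambda$, then $\langle\partial W,H\rangle=(\partial\lambda)\|H\|_*$ for every derivation $\partial$.*

*Proof.* If $\lambda=0$, then $W=0$ and both sides vanish. Otherwise let $(u,v)$ be tight. Applying $\partial$ to $u^\top u=v^\top v=1$ gives $u^\top\partial u=v^\top\partial v=0$. Applying it to $\lambda=u^\top Wv$ then gives $\partial\lambda=u^\top(\partial W)v$. Sum this over the singular value decomposition of $H$. ∎

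*Proof of Theorem III.1.* Let $W$ be the common residual and $\tau=\nu(Z')-\nu(Z)$. Let $\partial$ vanish on $\mathbb F$. Then $\partial P_k=0$ and $\partial Q_l=0$, so $(\partial W)^{k,l}=\partial(W^{k,l})$.

Both $W$ and $\partial W$ are supported on $\Omega$, where $Z'-Z$ vanishes. Lemmas A.1 and A.3 give

$$0=\langle W,Z'-Z\rangle=\langle\Lambda,\tau\rangle,\qquad 0=\langle\partial W,Z'-Z\rangle=\langle\partial\Lambda,\tau\rangle.$$

By Lemma A.2, $\tau\in\mathcal N_{\mathbb F}(\Lambda)$. Finally, $W^{k,l}$ certifies both $Z^{k,l}$ and $Z'^{k,l}$. Pairing it with their sum gives (3). ∎

## Appendix B. Rigidity from zero patterns

For the converse, we need zero patterns under which the relevant first-order deformations all come from derivations.

A *motion* of a set $\mathcal Z\subset\mathbb R^d\setminus\{0\}$ is a map $z\mapsto\dot z\in\mathbb R^d$ such that $\operatorname{supp}\dot z\subset\operatorname{supp}z$ and

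$$\langle\dot z,w\rangle+\langle z,\dot w\rangle=0\quad\text{whenever }z,w\in\mathcal Z\text{ are orthogonal}.$$

**Lemma B.1.** *Let $d\ge3$ and let $\mathcal Z_0\subset\mathbb R^d\setminus\{0\}$ be finite. There is a finite set $\mathcal Z\supset\mathcal Z_0$ with the following property. For every motion of $\mathcal Z$, some derivation $\partial$ satisfies $\dot z-\partial z\in\mathbb Rz$ for all $z\in\mathcal Z_0$.*

*Proof.* First consider a motion of all of $\mathbb R^d\setminus\{0\}$. Let $i\ne j$, $z_i\ne0$ and $x=z_j/z_i$. The vector $w=e_j-xe_i$ is orthogonal to $z$, so

$$\frac{\dot z_j-x\dot z_i}{z_i}=-(\dot w_i+x\dot w_j)=:\delta_{ij}(x). \tag{S.1}$$

This value depends only on $i,j,x$. The support condition gives $\delta_{ij}(0)=0$. Applying (S.1) to $w$ itself gives $\delta_{ji}(-x)=-\delta_{ij}(x)$.

For distinct $i,j,k$, the vectors $z=e_i+ae_j+(ab+c)e_k$ and $w=e_k-be_j-ce_i$ are orthogonal. By (S.1),

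$$\dot z=\dot z_iz+\delta_{ij}(a)e_j+\delta_{ik}(ab+c)e_k,\qquad \dot w=\dot w_kw-\delta_{jk}(b)e_j-\delta_{ik}(c)e_i .$$

Their motion equation is therefore

$$\delta_{ik}(ab+c)=b\,\delta_{ij}(a)+a\,\delta_{jk}(b)+\delta_{ik}(c). \tag{S.2}$$

Comparing with $c=0$ shows that each $\delta_{ik}$ is additive. Hence $\delta_{ij}=\delta_{ji}$.

Taking $a=b=1$ and $c=0$ gives $\delta_{ik}(1)=\delta_{ij}(1)+\delta_{jk}(1)$. Exchanging $j$ and $k$ then shows $\delta_{jk}(1)=0$. Now $b=1$ and $c=0$ give $\delta_{ik}=\delta_{ij}$.

So all the maps $\delta_{ij}$ equal a single map $\partial$, which is a derivation by (S.2). Equation (S.1) also holds with $\partial z$ in place of $\dot z$. Thus $\dot z-\partial z\in\mathbb Rz$ for every $z$.

It remains to pass to a finite set. The tuples $(\partial z+\mu_zz)_{z\in\mathcal Z_0}$ form a subspace of a finite-dimensional space, so they are cut out by finitely many linear forms. We have shown that these forms vanish on all solutions of the infinite system of motion and support equations.

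Each form is therefore a finite linear combination of those equations. Otherwise, some functional on the space of finitely supported forms would annihilate the equations but not that form, and this functional would be a solution violating it. Let $\mathcal Z$ consist of $\mathcal Z_0$ and the vectors occurring in the finitely many equations used. ∎

Let $\|O\|=1$. The vectors with $\|Ov\|=\|v\|$ form a subspace $\mathcal V(O)$. A *flex* of $O$ is a matrix $E$ with $\operatorname{supp}E\subset\operatorname{supp}O$ and $u^\top Ev=0$ for all tight pairs at level 1. By polarization, the last condition is equivalent to

$$\langle Ev,Ov'\rangle+\langle Ov,Ev'\rangle=0\qquad\text{for all }v,v'\in\mathcal V(O). \tag{S.3}$$

Call a matrix *anchored* if

- (a) for every row, some column has its only nonzero entry in that row, and
- (b) every column occurs at least three times.

**Proposition B.2.** *Let $A\in\mathbb R^{p\times q}$ be anchored with $\|A\|<1$. There are an integer $s$ and matrices $D\in\mathbb R^{s\times q}$, $B\in\mathbb R^{s\times s}$ such that*

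$$O=\begin{pmatrix}A&0\\D&B\end{pmatrix}$$

*has norm 1, and every flex $\begin{pmatrix}\dot A&0\\ \dot D&\dot B\end{pmatrix}$ of $O$ satisfies*

$$\dot A=\partial A\ \text{ for some derivation }\partial,\qquad \mathbf 1^\top\dot D=0,\qquad \mathbf 1^\top\dot B\,\mathbf 1=0.$$

*Proof.* **Construction of $D$.** Let $G=I-A^\top A$, and choose $\eta>0$ with $G\succ\eta^2I$. Put

$$F_0=\begin{pmatrix}\eta I\\(G-\eta^2I)^{1/2}\end{pmatrix},\qquad F=\frac1{\sqrt8}\begin{pmatrix}F_0\\-F_0\end{pmatrix}\in\mathbb R^{4q\times q}.$$

Then $F^\top F=G/4$ and $\mathbf 1^\top F=0$. The matrix $D$ consists of four stacked copies of $F$, called *layers*. It is zero on all further rows added below. Thus $D^\top D=G$ and $D^\top\mathbf 1=0$.

**Construction of $B$.** Let $\mathcal H$ be a basis of $\ker F^\top$. Let $\mathcal Z_0$ consist of a basis of $h^\perp$ for each $h\in\mathcal H$, and take $\mathcal Z$ from Lemma B.1. We use two kinds of *probes*, each zero outside the layers named:

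- $[z;\alpha,\beta]$ equals $z$ in layer $\alpha$ and $-z$ in layer $\beta$, for $z\in\mathcal Z$ and $\alpha\ne\beta$;
- $[h;\alpha]$ equals $h$ in layer $\alpha$, for $h\in\mathcal H$.

Every probe is orthogonal to the columns of $D$. List the probes as $g_1,\dots,g_N$, and start with the columns $\xi g_i$ for a small $\xi>0$.

For each $i<j$, append a row with $\xi$ in column $i$, with $-\xi\langle g_i,g_j\rangle$ in column $j$, and with zeros elsewhere. The columns are now mutually orthogonal.

For each column, append two rows that vanish in all other columns. Choose their entries $x,y$ so that the column has sum 1 and norm 1. This prescribes $x+y=1-O(\xi)$ and $x^2+y^2=1-O(\xi^2)$, which is solvable for small $\xi$.

The resulting $B_0\in\mathbb R^{s\times N}$ has $s>N$, orthonormal columns, $B_0^\top\mathbf 1=\mathbf 1$ and $D^\top B_0=0$. Moreover, *if two probes are orthogonal, the supports of their columns meet only inside the layers.*

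Put $c=\mathbf 1-B_0\mathbf 1$. Then $B_0^\top c=0$, $D^\top c=0$ and $\|c\|^2=s-N$. Obtain $B$ by appending to $B_0$ exactly $s-N$ copies of the column $c/(s-N)$. Then $\|B\|=1$, $B\mathbf 1=\mathbf 1$ and $O^\top O=I\oplus B^\top B$.

Hence $\|O\|=1$, and $\mathcal V(O)$ contains the first $q+N$ coordinate vectors and the vector $(0,\mathbf 1_s)$. Fix a flex. Applying (S.3) to the last vector gives $\mathbf 1^\top\dot B\mathbf 1=0$.

**The flex on one layer.** Fix a layer $\alpha$, and let $\beta_1,\beta_2,\beta_3$ be the others. Let $\xi\dot z^\beta$ and $\xi\dot h$ be the layer-$\alpha$ parts of the columns of $\dot B$ belonging to $[z;\alpha,\beta]$ and $[h;\alpha]$. Let $\dot F_\alpha$ be layer $\alpha$ of $\dot D$.

If $z\perp w$ and $\beta\ne\beta'$, the columns of $[z;\alpha,\beta]$ and $[w;\alpha,\beta']$ overlap only in layer $\alpha$. So (S.3) gives

$$\langle\dot z^\beta,w\rangle+\langle z,\dot w^{\beta'}\rangle=0 .$$

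Add the equations for $(\beta_1,\beta_2)$ and $(\beta_3,\beta_1)$, and subtract the one for $(\beta_3,\beta_2)$. The result says that $z\mapsto\dot z^{\beta_1}$ is a motion of $\mathcal Z$. Let $\partial_\alpha$ be the derivation given by Lemma B.1.

For $h\in\mathcal H$ and $z$ in the chosen basis of $h^\perp$, apply (S.3) to the columns of $[h;\alpha]$ and $[z;\alpha,\beta_1]$. This gives

$$\langle\dot h,z\rangle=-\langle h,\dot z^{\beta_1}\rangle=-\langle h,\partial_\alpha z\rangle=\langle\partial_\alpha h,z\rangle .$$

Thus $\dot h-\partial_\alpha h\in\mathbb Rh$. Pairing the column of $[h;\alpha]$ with the first $q$ columns of $O$ now gives

$$h^\top\dot F_\alpha=-\dot h^\top F=-(\partial_\alpha h)^\top F=h^\top\partial_\alpha F .$$

Since $\mathcal H$ spans $\ker F^\top$, we have $\dot F_\alpha-\partial_\alpha F=FT_\alpha$ for some matrix $T_\alpha$. The left side vanishes wherever $F$ does, and the first $q$ rows of $F$ are a nonzero multiple of $I$. So $T_\alpha$ is diagonal. Also $\mathbf 1^\top F=0$ gives $\mathbf 1^\top\dot F_\alpha=0$, and hence $\mathbf 1^\top\dot D=0$.

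**The flex on $A$.** Let $\partial$ and $T$ be the averages of the four $\partial_\alpha$ and the four $T_\alpha$. Then

$$\dot D^\top D+D^\top\dot D=\partial G+TG+GT.$$

Put $A'=\dot A-\partial A$, which vanishes wherever $A$ does. Equation (S.3) on the first $q$ columns becomes

$$A'^\top A+A^\top A'+TG+GT=0. \tag{S.4}$$

If columns $i\ne j$ of $A$ are equal, then $v=e_i-e_j$ has $Av=0$ and $Gv=v$. Evaluating the quadratic form (S.4) at $v$ gives $T_{ii}+T_{jj}=0$. Each column occurs at least three times, so $T=0$.

Finally, fix a row $i$, and let column $j$ of $A$ have its only nonzero entry there. Entry $(j,j)$ of (S.4) gives $A'_{ij}=0$, so column $j$ of $A'$ vanishes. Entry $(j,k)$ then reads $A_{ij}A'_{ik}=0$ for every $k$. Hence $A'=0$. ∎

## Appendix C. Proof of Theorem III.2

*Replication*, $C\mapsto C\otimes\bar{\mathbf 1}_r\bar{\mathbf 1}_{r'}^\top$, multiplies the scale by $(r,r')$. It commutes with taking blocks. It also preserves inner products, nonzero singular values and inductive components.

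**Lemma C.1.** *Let $\varepsilon>0$, and let $W_{k,l}\in\mathbb R^{a_k\times b_l}$ be given for each inductive block. At some scale there is a matrix $C$ with the following properties.*

1. *For inductive blocks $(X^{(k)})^\top CY^{(l)}=W_{k,l}$, for cross blocks $\|C^{k,l}\|=\lambda_{k,l}$, and $\|C^{K,L}\|\le1$.*
2. *The last row and column of $C$ vanish, and deleting them leaves an anchored matrix $C_0$.*
3. *At most an $\varepsilon$ fraction of the entries of $C$ vanish.*

*Proof.* For a matrix $C$, let $\Phi(C)$ list its inductive components and the spectral norms of its cross blocks. The map $\Phi$ is 1-Lipschitz for the Frobenius norm and is invariant under replication. Let $\theta^*$ be its required value. Let $\mathcal B$ be a closed ball around $\theta^*$ on which the cross coordinates stay positive.

At scale $(2,2)$ all the projections are nonzero. Choose unit vectors $x_k,y_l$ in the ranges of $P_k,Q_l$. For $\theta\in\mathcal B$ put

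$$C(\theta)=\sum_{\text{inductive}}X^{(k)}\theta_{k,l}(Y^{(l)})^\top+\sum_{\text{cross}}\theta_{k,l}\,x_ky_l^\top .$$

Then $\Phi(C(\theta))=\theta$, and the residual block is zero.

Replicate by $(r,r^2)$ for large $r$. The result has $m=2m_0r$ rows, $2n_0r^2$ columns, and entries of size $O(r^{-3/2})$. Define $C_r(\theta)$ by three successive changes:

- add $jr^{-4}$ to every entry of column $j$, for each $j$;
- overwrite the last $m$ columns with $r^{-1}I_m$;
- set the last row to zero.

The first change adds $O(r^{-2})$ to $O(r^3)$ entries. The other two erase $O(r^2)$ entries of size $O(r^{-3/2})$ and insert $O(r)$ entries equal to $r^{-1}$. The total change has Frobenius norm $O(r^{-1/2})$, uniformly on $\mathcal B$.

For large $r$, the continuous map $\theta\mapsto\theta^*+\theta-\Phi(C_r(\theta))$ therefore sends $\mathcal B$ into itself. Brouwer's theorem gives $\theta$ with $\Phi(C_r(\theta))=\theta^*$. The residual block of this matrix has norm $O(r^{-1/2})$.

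Before the changes, each row takes at most $2n_0$ values. After the first change it therefore has at most $2n_0$ zeros. So the final fraction of zeros is $O(1/r)$.

The last row and column of $C_r(\theta)$ vanish, and all other rows have property (a). Replicating by $(1,4)$ gives property (b), even after the last column is deleted. ∎

*Proof of Theorem III.2.* We construct matrices $W,Z,Z'$ such that $Z=Z'$ on $\Omega=\operatorname{supp}W$, and each $W^{k,l}$ certifies both $Z^{k,l}$ and $Z'^{k,l}$ at level $\lambda_{k,l}$. By Lemma A.1, both are then minimizers for $R=Z+W$. This task is invariant under rescaling $(W,\Lambda)$, so we assume $\lambda_{K,L}=1$.

**Step 1: the non-residual blocks.** For each inductive block, choose $W_{k,l}$ certifying $M_{k,l}+M'_{k,l}$ at level $\lambda_{k,l}$. It certifies both summands, by (3) if $\lambda_{k,l}>0$ and trivially otherwise. Take $C$ from Lemma C.1 with $\varepsilon/2$, and let $C_0$ have size $p\times q$.

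At the scale of $C$, define $H_{k,l}$ and $H'_{k,l}$ as follows.

- For an inductive block, they are $X^{(k)}M_{k,l}(Y^{(l)})^\top$ and $X^{(k)}M'_{k,l}(Y^{(l)})^\top$.
- For a cross block, they are $\max(-\tau_{k,l},0)\,uv^\top$ and $\max(\tau_{k,l},0)\,uv^\top$, where $(u,v)$ is a tight pair of $C^{k,l}$.

Each is certified by $C^{k,l}$. Let $H$ and $H'$ be their respective sums. The projections are algebraic and $\partial\lambda_{K,L}=0$, so Lemmas A.3 and A.2 give

$$\langle\partial C,H'-H\rangle=\langle\partial\Lambda,\tau\rangle=0\quad\text{for every derivation }\partial. \tag{S.5}$$

**Step 2: the matrix $W$.** Choose a prime $t\equiv1\pmod 4$ with $t-1>\|C_0\|$ and $t>2/\varepsilon$. Let $S=(\chi(i-j)/\sqrt t)_{i,j}$, where $\chi$ is the quadratic character modulo $t$. By [15], $S$ is symmetric with zero diagonal, $S\mathbf 1=0$ and $S^2=I-\bar{\mathbf 1}_t\bar{\mathbf 1}_t^\top$. Take an orthonormal eigenbasis $f_0=\bar{\mathbf 1}_t,f_1,\dots,f_{t-1}$, with eigenvalues $\sigma_\gamma=\pm1$ for $\gamma\ge1$.

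Apply Proposition B.2 to $A=-C_0/(t-1)$ to obtain $s,D,B,O$. Define the $(p+s)\times(q+s)$ matrices

$$O_0=\begin{pmatrix}C_0&0\\0&0\end{pmatrix},\qquad O_\gamma=\begin{pmatrix}A&0\\ \sigma_\gamma D&\sigma_\gamma B\end{pmatrix}\quad(\gamma\ge1).$$

Let $U=(I_p\otimes\bar{\mathbf 1}_s)\oplus I_s$ and $V=(I_q\otimes\bar{\mathbf 1}_s)\oplus I_s$. Each has orthonormal columns with disjoint supports. Set

$$W=\sum_{\gamma=0}^{t-1}UO_\gamma V^\top\otimes f_\gamma f_\gamma^\top. \tag{S.6}$$

Summing the spectral decompositions gives the equivalent form

$$W=UO_0V^\top\otimes\frac{\mathbf 1\mathbf 1^\top-I}{t-1}+U\begin{pmatrix}0&0\\D&B\end{pmatrix}V^\top\otimes S. \tag{S.7}$$

A tilde will denote replication by $(st,st)$. The term $\gamma=0$ of (S.6) is $\widetilde C$. The other terms lie in the residual block, because $f_\gamma\perp\mathbf 1$. So $W$ and $\widetilde C$ have the same non-residual blocks.

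The residual block $W^{K,L}$ is block diagonal with respect to the $f_\gamma$, so it has norm 1. If $\gamma\ge1$ and $(u,v)$ is tight for $O_\gamma$, then $(Uu\otimes f_\gamma,\,Vv\otimes f_\gamma)$ is tight for $W^{K,L}$.

The two terms of (S.7) have disjoint supports. The first shows that $\Omega=\operatorname{supp}W$ contains at least a fraction $(1-\varepsilon/2)(1-1/t)\ge1-\varepsilon$ of all entries.

**Step 3: deformations supported on $\Omega$.** Let $\mathcal T$ be the span of the matrices $uv^\top$ with $(u,v)$ tight for $W^{K,L}$. Let $E$ be supported on $\Omega$ and orthogonal to $\mathcal T$. We claim that $\langle E,\widetilde H'-\widetilde H\rangle=0$.

Put $E_\gamma=(U\otimes f_\gamma)^\top E\,(V\otimes f_\gamma)$. If $O_{ij}=0$, then entry $(i,j)$ of every $O_\gamma$ vanishes. By disjointness of supports, $W$ and $E$ then vanish on the whole corresponding rectangle, so $(E_\gamma)_{ij}=0$.

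Together with $E\perp\mathcal T$, this shows that $E_\gamma$ is a flex of $O_\gamma$ for $\gamma\ge1$. Multiplying its last $s$ rows by $\sigma_\gamma$ gives a flex of $O$. Proposition B.2 therefore applies to it, with some derivation $\partial_\gamma$.

Both $t\times t$ factors in (S.7) have zero diagonal. Since a partial trace does not depend on the orthonormal basis,

$$\sum_{\gamma=0}^{t-1}E_\gamma=\sum_{i=1}^t(U\otimes e_i)^\top E\,(V\otimes e_i)=0 .$$

Let $\partial=(t-1)^{-1}\sum_{\gamma\ge1}\partial_\gamma$. Solving for $E_0$ gives

$$E_0=\begin{pmatrix}\partial C_0&0\\D'&B'\end{pmatrix},\qquad \mathbf 1^\top D'=0,\qquad \mathbf 1^\top B'\mathbf 1=0 .$$

Now $I_{p+1}\otimes\bar{\mathbf 1}_s=U(I_p\oplus\bar{\mathbf 1}_s)$, and likewise for $V$. Hence

$$(I_{p+1}\otimes\bar{\mathbf 1}_{st})^\top E\,(I_{q+1}\otimes\bar{\mathbf 1}_{st})=(I_p\oplus\bar{\mathbf 1}_s)^\top E_0\,(I_q\oplus\bar{\mathbf 1}_s)=\partial C .$$

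By (S.5), $\langle E,\widetilde H'-\widetilde H\rangle=\langle\partial C,H'-H\rangle=0$, as claimed.

**Step 4: the two minimizers.** Taking orthogonal complements in Step 3 shows that there is $\Delta\in\mathcal T$ such that $\widetilde H'-\widetilde H+\Delta$ vanishes on $\Omega$. Write $\Delta=\Delta_+-\Delta_-$, where $\Delta_\pm$ are nonnegative combinations of the tight matrices $uv^\top$ spanning $\mathcal T$. Set

$$Z=\widetilde H+\Delta_-,\qquad Z'=\widetilde H'+\Delta_+ .$$

These matrices agree on $\Omega$, and $W$ certifies all their blocks. So both are minimizers for $R=Z+W$.

They have the prescribed inductive components, and $\nu(Z')-\nu(Z)$ equals $\tau$ in every non-residual coordinate. Both $\tau$ and $\nu(Z')-\nu(Z)$ are orthogonal to $\Lambda$, and $\lambda_{K,L}>0$. Hence their residual coordinates also agree. ∎
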